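# How a learned rhythm dies under strong, slow Hebbian plasticity in a linearly coupled random network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic input can teach a random network with Hebbian synapses to oscillate, but the rhythm is lost if plasticity stays on for too long after the input is removed. We ask how it is lost. We treat the infinite network with linear random couplings and non-linear confinement, started in the state entrained by a strong input, when plasticity is strong and its timescale $p$ is long. We prove that the oscillation keeps its amplitude and slows down. Its frequency decays as $t^{-1/(1+2\rho)}$, where $\rho$ is the ratio of random to Hebbian gain. The rotation stops when the frequency reaches order $p^{-1/2}$, after a time of order $p^{3/2+\rho}$. This time is a sharp threshold: halting plasticity earlier stores a limit cycle, whose period we compute, and halting it later stores a fixed point.

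---

**Introduction –** Fournier, Spallanzani and Urbani [1] found that a random network can memorize a rhythm. The network is driven periodically while its synapses follow a Hebbian rule, and it keeps oscillating after both drive and plasticity are switched off. They also allow a *metabolic window* $\Delta_{\rm me}$, during which the input is off but the synapses still move. Numerically, the memory survives if the window is shorter than a lifetime $T_{\rm lt}$.

During this window the network is its own teacher. The synapses forget the stimulus in a time $p$ and are rewritten by the activity that they sustain. What does this self-teaching do to the rhythm? One might expect the oscillation to fade over a few synaptic times. In the model with linear random couplings and strong, slow plasticity, we show that it ages instead. The amplitude stays fixed, the period grows as a power of time, and the number of synaptic times that the rhythm survives diverges with $p$. Both exponents vary continuously with the couplings.

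**Related literature –** Entrainment of random networks was analyzed in [2], and coupled neuronal and Hebbian dynamics in [3]. Wakhloo, Clark and Abbott [4] discovered oscillations that outlast the stimulus and traced them to complex outlier eigenvalues created by plasticity. Our invariant plane is that mechanism. Ref. [1] introduced the protocol studied here and measured lifetimes by integrating the mean field equations. We know of no earlier slowing law or lifetime exponent for these oscillations.

Without plasticity, our model is a soft version of the asymmetric spherical model [5]. Aging with oscillations also occurs in non-reciprocally coupled spherical spin glasses [6], where a fixed coupling sets the frequency. Our proof borrows the shift model of a random matrix from free probability [7], a moving frame from subspace tracking [8], and a logarithmic energy of the kind used for lasers [9].

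**The model –** The state $\mathbf x\in\mathbb R^N$ and the plastic matrix $A$ obey

$$\dot{\mathbf x}=-\hat\mu(|\mathbf x|^2/N)\,\mathbf x+g\mathsf J\mathbf x+A\mathbf x+\mathbf h,\qquad p\dot A=-A+\frac kN\mathbf x\mathbf x^T. \tag{1}$$

Here $\hat\mu(q)=1+q+q^2$, the $\mathsf J_{ij}$ are independent $\mathcal N(0,1/N)$ variables, and $h_i=I\cos(\omega t+\theta_i)$ with independent uniform phases. This is the model of [1] with $g_1=1$ and $g_2=0$. We work at $N=\infty$, in the dynamical mean field theory (DMFT) of [1].

**The learning protocol –** We take $I=I_0\sqrt k$ with $I_0>\omega$. For large $k$ and $p$, the driven DMFT has an explicit periodic solution, given in the End Matter (EM). We call it the *entrained state*, and we assume that the stimulation phase has left the system in it.

The input is removed at $t=0$. At $t=\Delta_{\rm me}$ the matrix $A$ is frozen. The choice $\Delta_{\rm me}=\infty$ means that plasticity is never halted.

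**Dynamical order parameters –** We follow the correlation $C(t,t')=\lim_N\mathbf x(t)\cdot\mathbf x(t')/N$ and the speed $\nu(t)$ of the unit vector $\mathbf x/|\mathbf x|$. For $\Delta_{\rm me}=\infty$ we define

$$T_{\rm lt}=\sup\{t:\nu(t)\ge 1/p\}.$$

This is the last time at which the state moves faster than the synapses.

Let $q_*$ be the largest root of $\hat\mu(q)=kq/2+g$, and set

$$a_*=\frac{kq_*}2,\qquad \rho=\frac g{a_*},\qquad \beta=\frac1{1+2\rho}. \tag{2}$$

For large $k$, $q_*\sim k/2$ and $\rho\sim4g/k^2$. The stimulus enters through

$$z=\sqrt{g^2+I_0^2-\omega^2}+i\omega,\qquad \Omega_1=\frac{g^2\omega}{|z-g|^2}.$$

Finally, define

$$\Omega_0(t)=\Omega_1\Big(1+\frac{\rho t}p\Big)^{-\beta},\qquad \Omega(t)=\frac{\Omega_0+\sqrt{\Omega_0^2-2a_*/p}}2, \tag{3}$$

$$T_*=\frac p\rho\Big(\frac{\Omega_1^2\,p}{2a_*}\Big)^{1/2+\rho}. \tag{4}$$

**The fate of the rhythm –** Our result describes the metabolic phase and the memory that it leaves.

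**Theorem.** *Fix $g,\omega>0$, $I_0>\omega$ and $\epsilon\in(0,1/2)$. There are $c$ and $k_0$ such that the following holds for every $k\ge k_0$ and every sufficiently large $p$, starting from the entrained state. Write $\approx$ for a ratio that lies in $[1/c,c]$, and in $[1-\epsilon,1+\epsilon]$ once the time argument exceeds $cp/\rho$.*

*(i) **Slowing without fading.** Let $\Delta_{\rm me}=\infty$. On $[0,(1-\epsilon)T_*]$ there is a phase $\psi$ with $\dot\psi(t)\approx\Omega(t)$ such that, for $0\le t-t'\le p$,*

$$\big|C(t,t')/q_*-\cos(\psi(t)-\psi(t'))\big|\le c\rho\,(1+\rho t/p)^{-\beta}.$$

*On the same interval, $|C(t,0)|\le c\,q_*(1+\rho t/p)^{-1/4}$.*

*(ii) **Stored period.** If $\Delta_{\rm me}\le(1-\epsilon)T_*$, the trajectory converges to a limit cycle of angular frequency $\approx\sqrt{\Omega(\Delta_{\rm me})^2+a_*/p}$.*

*(iii) **Lifetime.** We have $|T_{\rm lt}/T_*-1|\le\epsilon$. If $(1+\epsilon)T_*\le\Delta_{\rm me}<\infty$, the trajectory converges to a fixed point.*

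Since $p\to\infty$ at fixed $k$, the exponents $\beta$ and $3/2+\rho$ are exact. They are not truncated expansions in $\rho$.

**The mechanism –** We give a heuristic account here and the proof in the EM.

The activity is a packet of modes, labelled by the points $ge^{i\theta}$ on the spectral edge of $g\mathsf J$. A packet centred at a small angle $\bar\theta$ rotates at the rate $\Omega_0=g\bar\theta$. Plasticity keeps replacing the stored packet by the network's response to it. Per synaptic time, and up to a constant, this amplifies mode $\theta$ at the rate

$$\operatorname{Re}\frac1{1-\rho(e^{i\theta}-e^{i\bar\theta})}\simeq\text{const}-\frac\rho2\theta^2-\rho^2(\theta-\bar\theta)^2.$$

The first term favours slow modes, while the second reinforces the current rhythm. The peak of the accumulated gain satisfies $(1+2\rho)\,t\,\bar\theta=2\rho\int^t\bar\theta+\text{const}$, which gives $\bar\theta\propto t^{-\beta}$.

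The Hebbian trace also lags behind the state and exerts a drag, so that $\Omega=\Omega_0-a_*/(2p\Omega)$. This equation loses its real roots when $\Omega_0^2=2a_*/p$, which gives (4).

**Discussion –** In our regime, the theorem proves the observation of [1] that the admissible metabolic window is the lifetime of the oscillation. It also shows that the window changes the memory. The stored period grows as $\Delta_{\rm me}^{\beta}$, so it records how long plasticity was left on.

The plane of oscillation drifts away from the stimulated one. As a result, $C(t,0)$ becomes small while the rhythm is still at full amplitude. A lifetime read from $C(t,0)$ with a fixed threshold, as in [1], can therefore be much shorter than the admissible window when $p$ is large.

We have not treated finite $N$, moderate $k$, or convergence to the entrained state from $A=0$. The chaotic case $g_2>0$ simulated in [1] also remains open. There the non-linear random force feeds new modes into the packet, and we expect it eventually to cut off the power law.

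**References**

[1] S. J. Fournier, L. V. Spallanzani and P. Urbani, *Learning limit cycles via Hebbian synaptic plasticity*, arXiv:2607.24478.

[2] K. Rajan, L. F. Abbott and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).

[3] D. G. Clark and L. F. Abbott, Phys. Rev. X **14**, 021001 (2024).

[4] A. J. Wakhloo, D. G. Clark and L. F. Abbott, *Associative synaptic plasticity creates dynamic persistent activity*, bioRxiv (2025).

[5] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[6] *Nonreciprocal spin-glass transition and aging*, arXiv:2408.17360; A. Auffinger and R. Biswas, arXiv:2610.38230.

[7] D. Voiculescu, K. Dykema and A. Nica, *Free Random Variables* (AMS, 1992).

[8] B. Yang, IEEE Trans. Signal Process. **43**, 95 (1995).

[9] G. L. Oppo and A. Politi, Z. Phys. B **59**, 111 (1985).

---

# End Matter

## I. Dynamical mean field theory

Let $S$ be the right shift on $\mathcal H=\ell^2(\mathbb N;\mathbb R^2)$, so that $S^TS=1$. For $x=(x_0,x_1,\dots)$ consider

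$$\dot x=\big(gS+A-\hat\mu(|x|^2)\big)x+h,\qquad p\dot A=-A+kxx^T, \tag{5}$$

where the only non-zero entry of $h$ is $h_0=\frac I{\sqrt2}(\cos\omega t,\sin\omega t)$.

This system realizes the DMFT of [1], with $C(t,t')=x(t)\cdot x(t')$. To see this, map the two basis vectors of the entry $x_0$ to $\sqrt2\cos\theta_0$ and $-\sqrt2\sin\theta_0$, with $\theta_0$ uniform. Map all other basis vectors to independent standard Gaussians. This isometry sends $h$ to $I\cos(\omega t+\theta_0)$. It sends $Sx(t)$ to a Gaussian noise with covariance $C$, independent of $\theta_0$. Eliminating $A$ gives the self-consistent process of [1].

Write $x(w)=\sum_jx_jw^j\in\mathbb C^2$, so that $S$ is multiplication by $w$. Let $\mathcal J$ be the rotation of $\mathbb R^2$ by $\pi/2$. For $\zeta\in\mathbb C$, let $\boldsymbol\zeta=\operatorname{Re}\zeta+\mathcal J\operatorname{Im}\zeta$.

*The entrained state.* Suppose that $q>0$ and $\zeta$ satisfy

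$$g\zeta=\hat\mu(q)+i\omega-\frac{kq}2\Big(1+\frac1{1+2i\omega p}\Big),\qquad 2qg^2(|\zeta|^2-1)=I^2. \tag{6}$$

Then $U_0(w)=\sqrt{|\zeta|^2-1}\,(\boldsymbol\zeta-w)^{-1}$ defines an isometry $\mathbb R^2\to\mathcal H$. Substitution shows that (5) is solved by

$$x=\sqrt q\,U_0(\cos\omega t,\sin\omega t)^T,\qquad A=\frac kp\int_{-\infty}^te^{-(t-s)/p}x(s)x(s)^Tds.$$

To solve (6), put $q=q_*(1+\rho\lambda)$ with $\lambda$ bounded. As $p\to\infty$ and then $k\to\infty$, the equations become $\zeta=1+\lambda+i\omega/g$ and $g^2(|\zeta|^2-1)=I_0^2$. The root $\zeta=z/g$ is simple, so it persists. It defines the entrained state.

*Rescaling.* Measure $x$ in units of $\sqrt{q_*}$, $A$ in units of $a_*$, and $t$ in units of $1/a_*$. Put $P=a_*p$, $\tau=t/P$ and $u=1+\rho\tau$. Dots denote $d/dt$ and primes denote $d/d\tau$. During the metabolic phase,

$$\dot x=\big(L-M(|x|^2)\big)x,\qquad L=\rho S+A,\qquad A'=-A+2xx^T. \tag{7}$$

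Here $M(\kappa)=\hat\mu(q_*\kappa)/a_*$ satisfies $M(1)=1+\rho$, and it tends to $\kappa^2$ coefficientwise as $k\to\infty$. We may therefore assume that $M(1/2)<1/2$, that $M(0.9)\ge0.8$, and that $dM/d\kappa\ge3/2$ for $\kappa\ge0.8$. Solutions are global, because $A\ge0$ and the region $|x|^2\le3$, $\operatorname{tr}A\le6$ is invariant.

Constants in $O(\cdot)$ and $\asymp$ depend only on $g,\omega,I_0,\epsilon$. Those in $O_K(\cdot)$ may also depend on a constant $K$ introduced below. We choose $K$ large, then $\rho$ small, then $P$ large. The symbol $o(1)$ refers to $P\to\infty$.

## II. Reduction to a moving plane

Define a frame $U:\mathbb R^2\to\mathcal H$ and a symmetric $2\times2$ matrix $B$ by

$$U'=2x_\perp\xi^TB^{-1},\qquad B'=-B+2\xi\xi^T,\qquad \xi=U^Tx,\qquad x_\perp=x-U\xi,$$

with initial values $U_0$ and $U_0^TA(0)U_0$. Differentiation shows that $U^TU=1$ is preserved and that

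$$A=UBU^T+A_\perp,\qquad A_\perp=2\int_0^\tau e^{-(\tau-s)}x_\perp x_\perp^T\,ds.$$

Put $\kappa=|\xi|^2$, $\delta=\|(S-1)U\|>0$ and $\ell=1/P+e^{-t/2}$. We call the solution *planar* as long as $\|B-1\|\le1/10$ and $|\kappa-1|\le1/10$.

**Lemma 1.** *While the solution is planar, $|x_\perp|$, $\|U'\|$ and $|\delta'|$ are $O(\rho\delta)$. Moreover, there is a $2\times2$ matrix $Q$ such that*

$$Q=\rho\,U^T(S-1)U+O(\rho^2\delta^2),\qquad Q'=O(\rho^2\delta^2),$$

$$\dot\xi=(\rho-M+B+Q)\xi+O(\rho^2\delta^2\ell). \tag{8}$$

*Proof.* Initially $x_\perp=0$. While $|x_\perp|\le4\rho\delta$, both $U'$ and $\delta'$ are $O(\rho\delta)$. Hence $\operatorname{tr}A_\perp$ and $A_\perp'$ are $O(\rho^2\delta^2)$. Since $x_\perp\cdot U'\xi\ge0$,

$$\tfrac d{dt}|x_\perp|\le-(M-\rho)|x_\perp|+\rho\delta|\xi|+O(\rho^2\delta^2).$$

At $|x_\perp|=4\rho\delta$ the right side is below $-\rho\delta$, whereas $\dot\delta=O(\rho\delta/P)$. So the bound persists.

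Write $L=\rho+UBU^T+W$, with $W=\rho(S-1)+A_\perp$. Then $\|W\|\le3\rho$. Using $S^T-1=S^T(1-S)$, we also have $\|WU\|,\|W^TU\|\le2\rho\delta$. The equations

$$\Gamma=(1-UU^T)W(U+\Gamma)(B+Q)^{-1},\qquad Q=U^TW(U+\Gamma)$$

define a contraction on the ball $\|\Gamma\|\le4\rho\delta$. Its fixed point satisfies

$$L(U+\Gamma)=(U+\Gamma)(\rho+B+Q).$$

The definition of $Q$ gives its stated form. Differentiating the two equations gives $\Gamma'=O(\rho\delta)$ and $Q'=O(\rho^2\delta^2)$.

The remainder $x_{\rm f}=x_\perp-\Gamma\xi$ satisfies

$$\begin{aligned}\dot\xi&=(\rho-M+B+Q)\xi+U^TWx_{\rm f}+O(\rho^2\delta^2/P),\\ \dot x_{\rm f}&=\big(\rho-M+W-(U+\Gamma)U^TW\big)x_{\rm f}+O(\rho\delta/P).\end{aligned} \tag{9}$$

Thus $x_{\rm f}=O(\rho\delta\ell)$, which gives (8). ∎

Decompose $B=a+\tilde B$ and $Q=\sigma+f\mathcal J+\tilde Q$, where tildes denote traceless symmetric parts. The symmetric part of $U^T(1-S)U$ has norm $\delta^2/2$, so $\sigma$ and $\tilde Q$ are $O(\rho\delta^2)$.

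Identify $\xi$ with $\sqrt\kappa\,e^{i\psi}$, and define $Z=Z_1+iZ_2$ by $(\tilde B+\tilde Q)\xi=Z\xi$. Then $|Z|=\|\tilde B+\tilde Q\|$, and

$$\dot\psi=f+Z_2+O(\rho^2\delta^2\ell),\qquad Z'=-2iP\dot\psi Z+\kappa-Z+O(\|\tilde Q\|+\rho^2\delta^2), \tag{10}$$

$$\frac{\dot\kappa}{2\kappa}=\rho+a-M(\kappa)+\big[\sigma+Z_1+O(\rho^2\delta^2)\big],\qquad a'=\kappa-a. \tag{11}$$

Suppose that $\varpi(\tau)\le1/20$, that $|\varpi'|\le\varpi/10$, and that the bracket in (11) has modulus at most $\varpi/8$. Since $dM/d\kappa\ge3/2$, the flow then points inward on every side of the box

$$|\kappa-1|\le\varpi,\qquad |a-1|\le5\varpi/4. \tag{12}$$

## III. The slowing exponent

Set

$$D_0=\frac{\operatorname{Im}\zeta}{|\zeta-1|^2},\qquad u_*^{2\beta}=\frac{\rho^2D_0^2P}2,\qquad \eta=\frac{\rho^{3/2}}u+\frac{u^\beta}{\rho P}.$$

Since $gD_0\to\Omega_1$, the time $T_*$ corresponds to $u=u_*$, up to a factor as close to 1 as we wish.

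Let $[0,\tau_1]$ be the maximal interval on which the solution is planar, $u\le(1+\epsilon/2)u_*$, and

$$|Z|\le K\eta,\quad \delta^2\le K/u,\quad |f|\le K\rho u^{-\beta},\quad \|\tilde Q\|\le\eta,\quad \operatorname{cond}U(1)\le2. \tag{13}$$

Here $U(1)$ is the real matrix $U(w)$ at $w=1$, and cond is the condition number.

These inequalities are strict at $\tau=0$. Indeed, $U_0(w)$ commutes with $\mathcal J$, so $\tilde Q(0)=O(\rho^2)$, and $\tilde B(0)=O(1/(\rho P))$.

On $[0,\tau_1]$ we have $\eta=O(\rho u^{-\beta})$ and $u/P=o(1)$. Applying (12) with $\varpi$ a large multiple of $\rho u^{-\beta}$ gives

$$|\kappa-1|+\|B-1\|+\|Q\|=O_K(\rho u^{-\beta}). \tag{14}$$

**Lemma 2.** *On $[0,\tau_1]$ we have $\delta^2=O(1/u)$, $\tilde Q=O_K(\rho^2/u)$, $\operatorname{cond}U(1)=1+O_K(\rho)$ and $U_0^TU=O(u^{-1/4})$. Moreover,*

$$f=\rho D_0u^{-\beta}\big(\phi+O_K(\rho^{1/2})\big),\qquad\text{where }\phi\asymp1\text{ and }\phi=1+O(u^{-1/2}). \tag{15}$$

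*Proof.*

*Step 1: the equation at fixed $w$.* Fix $1<r_0<|z|/g$. Once their scalar coefficients are regarded as given, $x$ solves a linear Volterra equation and $U$ a linear differential equation. Both therefore stay bounded and analytic in $|w|<r_0$. The estimates of Steps 1 and 2 are uniform on this disc.

Put $v=U(w)^{-1}x_\perp(w)$. Then $U'=U\Sigma$ with $\Sigma=2v\xi^TB^{-1}$, so $U(w)$ stays invertible while $v$ is bounded. Equations (7) and (8) give

$$\dot v=(\rho w-M)v+\big(\rho(w-1)-Q\big)\xi+U^{-1}A_\perp x-\Sigma(\xi+v)/P+O(\rho^2\ell).$$

The vector $x_\perp(s)$ is orthogonal to the frame $U_s$ at time $s$. Lemma 1 therefore yields

$$x_\perp(s)\cdot x(\tau)=O\big(\rho^2\delta(\tau)^2e^{(\tau-s)/4}\big).$$

While $|v|\le\rho^{1/2}$, we also have $\|U_\tau(w)^{-1}U_s(w)\|\le e^{(\tau-s)/4}$. Hence $U^{-1}A_\perp x=O(\rho^2\delta^2\sup|v|)$, and it follows that $v=O(\rho)$ throughout.

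Define

$$V=\big(\rho(w-1)-Q\big)\big(B+Q-\rho(w-1)\big)^{-1},$$

so that $V,V'=O(\rho)$. The difference $v-V\xi$ has damping $M-\rho w$, forcing $O(\rho^3\delta^2+\rho\ell)$, and initial value $O(\rho)$. With $\hat\eta=\eta+\ell$, we obtain $v=V\xi+O(\rho\hat\eta)$.

*Step 2: averaging over the rotation.* Since $2\xi\xi^T=\kappa+\tilde B+\tilde B'$ and $\tilde B=O_K(\eta)$,

$$\Sigma=V(\kappa+\tilde B')/a+O_K(\rho\hat\eta).$$

Put $\Theta=1-V\tilde B/a$ and $\hat U=U\Theta$. The terms in $\tilde B'$ cancel, leaving

$$\hat U'=\hat U\hat\Sigma,\qquad \hat\Sigma=\kappa V/a+O_K(\rho\hat\eta).$$

With $\alpha=a+\sigma$, the resolvent identity gives

$$\hat\Sigma(w)-\hat\Sigma(1)=\kappa\rho(w-1)(\alpha+f\mathcal J)^{-1}\big(\alpha+f\mathcal J-\rho(w-1)\big)^{-1}+O_K(\rho\hat\eta).$$

Write this as $m(w)+E(w)$, with the scalar

$$m(w)=\frac{\kappa\rho(w-1)}{\alpha(\alpha-\rho(w-1))}.$$

By (14) and Cauchy's estimates,

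$$E(1)=0,\qquad E=O_K(\rho^2u^{-\beta}+\rho\ell),\qquad \partial_wE(1)=-2\rho f\mathcal J+O_K(\rho\hat\eta). \tag{16}$$

Let $H=\hat U(1)$. The matrix $\Psi=\hat U(w)H^{-1}$ solves $\Psi'=\Psi(m+HEH^{-1})$. Therefore

$$U(w)=e^{\int_0^\tau m}\,\Phi(w)R(w)\,U(1),\qquad \Phi(w)=(\boldsymbol\zeta-1)(\boldsymbol\zeta-w)^{-1}. \tag{17}$$

Here $R$ is the time-ordered exponential of $HEH^{-1}$, multiplied by two factors coming from $\Theta$ at times $0$ and $\tau$. Both factors are $1+O_K(\rho\eta(\tau))$, and both equal $1$ at $w=1$.

We may assume $\beta\ge9/10$, so that $\int_0^\tau\|E\|=O_K(\rho u^{1/10})$. The Dyson series and Cauchy's estimates give, for $|\theta|\le\pi$,

$$R(e^{i\theta})=1+i\theta R_1+O_K\big(\rho u^{1/5}\theta^2e^{O(u^{1/10}|\theta|)}\big), \tag{18}$$

$$R_1=\int_0^\tau H\,\partial_wE(1)\,H^{-1}ds+O_K(\rho\eta)=O_K(\rho u^{1/10}). \tag{19}$$

The matrix $R_1$ is real. Define $D_1$ by $R_1-R_1^T=-2D_1\mathcal J$.

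*Step 3: Laplace's method.* On the unit circle,

$$\operatorname{Re}m=-\frac{\kappa\rho}{\alpha^2}\,\frac{(1+2\rho/\alpha)(1-\cos\theta)}{|1-\rho(e^{i\theta}-1)/\alpha|^2}.$$

Let $\langle\cdot\rangle$ denote the average over $\theta$ with the even weight

$$\big|e^{\int m}\big|^2=\exp\big[-2\Lambda(1-\cos\theta)(1+O(\rho\theta^2))\big],\qquad \Lambda=\int_0^\tau\frac{\kappa\rho}{\alpha^2}\Big(1+\frac{2\rho}\alpha\Big)ds.$$

By (14), $\Lambda\asymp u-1$ and $\Lambda=u/\beta+O(u^{1/10})$. In particular, $\langle|\theta|^je^{O(u^{1/10}|\theta|)}\rangle=O(u^{-j/2})$ for each fixed $j$.

Put $F=|\zeta-1|^2/|\zeta-e^{i\theta}|^2$. Diagonalizing $\mathcal J$ shows that $\Phi^*\Phi=F_{\rm even}-i\mathcal JF_{\rm odd}$. Direct computation gives $F\asymp1$, $F_{\rm odd}/\sin\theta\asymp1$ and $F_{\rm odd}=2D_0\theta+O(\theta^3)$. Up to a remainder of the form in (18),

$$\mathcal G:=(\Phi R)^*\Phi R=F_{\rm even}-i\mathcal J\,(F_{\rm odd}+2D_1\theta).$$

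Hence $\langle\mathcal G\rangle=\langle F\rangle+O_K(\rho u^{-4/5})$.

By Parseval's identity and $U^TU=1$, the matrix $U(1)^T\langle\mathcal G\rangle U(1)$ is scalar. Also $\det U(1)>0$, by continuity. So $U(1)$ is a positive multiple of a rotation, up to a relative error $O_K(\rho u^{-4/5})$. The same holds for $H$.

Applying Parseval's identity with the extra factor $e^{i\theta}-1$ now gives

$$U^T(S-1)U=-\frac{\langle(1-\cos\theta)F\rangle}{\langle F\rangle}+\frac\beta u(D_0\phi_0+D_1\phi_1)\,\mathcal J+O_K(\rho/u), \tag{20}$$

where

$$\phi_0=\frac{u\langle F\sin\theta\rangle}{\beta D_0\langle F\rangle},\qquad \phi_1=\frac{2u\langle\theta\sin\theta\rangle}{\beta\langle F\rangle}.$$

After symmetrization the integrands are positive, so $\phi_j\asymp1$. Laplace's method, with variance $1/(2\Lambda)$, gives $\phi_j=1+O(u^{-1/2})$.

Equation (20) proves the bounds on $\delta$ and $\tilde Q$. By (17), $U(e^{i\theta})$ has a Gaussian envelope of height $O(u^{1/4})$ and width $O(u^{-1/2})$. Since $U_0(e^{i\theta})$ is bounded, $U_0^TU=O(u^{-1/4})$.

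*Step 4: closing the equation.* Rotations commute with $\mathcal J$, and $du=\rho\,d\tau$. So (16) and (19) give

$$D_1=2\int_1^uf\,du+O_K\Big(\rho+\int_1^u\eta\,du\Big).$$

Put $D=D_0+2\int_1^uf\,du$. Lemma 1 and (20), together with $2\rho\beta=1-\beta$, yield

$$\frac{dD}{du}=2f=\frac{1-\beta}u\Big[D_0\phi_0+(D-D_0)\phi_1+O_K\Big(\rho+\rho^{3/2}\log u+\frac{u^{1+\beta}}{\rho P}\Big)\Big]. \tag{21}$$

The solution of the homogeneous equation is $\mathcal I=\exp\int_1^u(1-\beta)\phi_1\,du/u=u^{1-\beta}e^{O(\rho)}$. Therefore

$$\Big|\frac D{\mathcal I}-D_0\Big|\le O_K(\rho)\int_1^us^{\beta-2}\Big(s^{-1/2}+\rho+\rho^{3/2}\log s+\frac{s^{1+\beta}}{\rho P}\Big)ds=O_K(\rho^{1/2}).$$

The last step uses $1-\beta\asymp\rho$ and $u^{2\beta}=O(\rho^2P)$.

Thus $D=D_0u^{1-\beta}(1+O_K(\rho^{1/2}))$. The error inside the bracket of (21) is $O_K(\rho^{1/2}u^{1-\beta})$. Substituting back gives (15), with $\phi=u^{\beta-1}\phi_0+(1-u^{\beta-1})\phi_1$. ∎

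For large $K$, Lemma 2 and (14) strictly improve planarity and the last four conditions in (13). So at $\tau_1$, either $|Z|=K\eta$ or $u=(1+\epsilon/2)u_*$.

## IV. Persistence of the rotation

Let $b=M^{-1}(\rho+a+\sigma)$, so that $b-1$ and $b'$ are $O_K(\rho u^{-\beta})$. Define

$$f_\pm=\tfrac12\Big(f\pm\sqrt{f^2-2b/P}\Big).$$

**Lemma 3.** *We have $u(\tau_1)>(1-\epsilon/2)u_*$. For $u\le(1-\epsilon/2)u_*$,*

$$\dot\psi=f_++O_K(\rho^2/u),\qquad Z=-if_-+O_K(\rho^2/u). \tag{22}$$

*Proof.* Work on the part of $[0,\tau_1]$ where $u\le(1-\epsilon/2)u_*$. There (15) gives $Pf^2\ge2+\epsilon$. Hence $f_+-f_-\asymp f$ and $f_\pm'=O_K(\rho^2/u)$.

By (10), $|Z|'=O(1)$. So $Z=O(\rho^2)$ up to time $t_0=2\log P$, and (22) holds until then.

Equation (11) makes $\kappa$ relax, at a rate of order one in $t$, towards $M^{-1}(\rho+a+\sigma+Z_1)$. This target moves at speed $O(|\dot\psi Z|+1/P)=O_K(\rho^2/u)$. For $t\ge t_0$ we therefore have $\ell\le2/P$ and

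$$\kappa-Z_1=b-\vartheta Z_1+O_K(\rho^2/u),\qquad \vartheta(t)\in[1/3,1].$$

Put $y=f+Z_2$ and $X=Z_1-f_-/(2Pf_+)$. Up to errors $O_K(\rho^2/u)$, equation (10) becomes

$$X'=2P(y-f_+)(y-f_-)-\vartheta X,\qquad y'=-2PyX-\frac f{f_+}(y-f_+).$$

Consider the energy

$$\mathcal E=X^2+2\int_{f_+}^y(s-f_+)(1-f_-/s)\,ds.$$

While $|y-f_+|\le(f_+-f_-)/2$, we have $\mathcal E\asymp X^2+(y-f_+)^2$. The terms proportional to $P$ cancel in $\mathcal E'$. What remains is

$$\mathcal E'\le-c'\mathcal E+O_K(\rho^2/u)\sqrt{\mathcal E},\qquad c'\asymp1.$$

Hence $\sqrt{\mathcal E}=O_K(\rho^2/u)$. This is $O_K(\rho f)$, so the restriction on $y$ persists and (22) follows.

Finally, $f_-\le b/(Pf)$. So (22) gives $|Z|=O(\eta)$, with a constant independent of $K$. For large $K$, the time $\tau_1$ cannot lie in this range. ∎

*Proof of (i).* Equations (15) and (22) give $\dot\psi\approx\Omega$ in the original units. Since $U^TU'=0$, Lemma 1 gives

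$$x(\tau)\cdot x(s)=\xi(\tau)\cdot\xi(s)+O(\rho^2\delta^2)\qquad\text{for }|\tau-s|\le1.$$

Together with (14), this proves the cosine formula. The bound on $C(t,0)$ follows from $U_0^TU=O(u^{-1/4})$ and $x_\perp=O(\rho u^{-1/2})$. ∎

*Proof of (ii).* After freezing, $L$ is constant. In the coordinates $(\xi,x_{\rm f})$ it is block triangular, as in (9). The block $\rho+B+Q$ is $1+O_K(\rho)$, with eigenvalues

$$\rho+\alpha\pm i\sqrt{f^2-|Z|^2}.$$

The other blocks have norm $O(\rho)$. The spectral projection of the state onto the dominant plane therefore has coordinates $\xi+O(\rho|x_{\rm f}|)\ne0$.

Restart time at the moment of freezing. The vector $\hat x(t)=e^{t(L-\rho-\alpha)}x(0)$ converges exponentially to a motion along an ellipse, with angular frequency $\sqrt{f^2-|Z|^2}$. The solution is $x=e^{r}\hat x$, where

$$\dot r=\rho+\alpha-M(e^{2r}|\hat x|^2).$$

This scalar equation is uniformly contracting on a compact absorbing interval. So $r$ converges to the unique periodic solution of the limiting equation. The same orbit attracts every state with non-zero projection on the plane, so it is a limit cycle. Its frequency follows from (22) and the identity $f^2-f_-^2=f_+^2+b/P$. ∎

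## V. Loss of the rhythm

We now prove (iii). Differentiating $U^Tx/|x|$ shows that $\nu\ge\dot\psi/2-O(\rho/P)>1/P$ in the range of Lemma 3. Hence $T_{\rm lt}\ge(1-\epsilon)T_*$. It remains to show that the rotation stops for good.

*Step 1: the rotating state ends.* Suppose that $u(\tau_1)=(1+\epsilon/2)u_*$. By (15), $Pf^2/2\le1-\epsilon/4$ on $[\tau_1-1,\tau_1]$. There (10) gives

$$Z_1'=2Py(y-f)+1+o(1)\ge1-Pf^2/2+o(1)\ge\epsilon/8.$$

This contradicts $|Z|\le K\eta=o(1)$. Therefore

$$Z_*:=|Z(\tau_1)|=K\eta\asymp KP^{-1/2},\qquad f(\tau_1)\asymp P^{-1/2}.$$

*Step 2: the anisotropy grows.* Write $Z=|Z|e^{i\chi}$. By (10),

$$|Z|'=\kappa\cos\chi-|Z|+O(\rho\delta^2). \tag{23}$$

At $\tau_1$ we have $|Z|'\ge K\eta'=o(1)$, so $|\chi|\le2\pi/3$.

Follow the solution for $\tau\le\tau_1+1$, as long as $Z_*/2\le|Z|\le\rho^{1/2}$. It stays planar, by (12) with $\varpi=9\rho^{1/2}$. Lemma 1 then keeps $\delta^2=O(1/u)$ and $f=O(P^{-1/2})$. Hence

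$$\dot\chi=-2|Z|\big(\sin\chi+O(1/K)\big).$$

For large $K$, the angle enters $|\chi|\le\pi/4$ within a $t$-interval of length $3/Z_*$, and it stays there. During this interval $|Z|$ changes by at most $6/(PZ_*)\le Z_*/4$. Afterwards (23) gives $|Z|'\ge1/2$. So $|Z|$ reaches $\rho^{1/2}$ at some time $\tau_2<\tau_1+1$.

*Step 3: the state is trapped.* Let $n=x/|x|$, so that $\nu=|\dot n|$, and let $\gamma=2n^TAn-\operatorname{tr}A$. At $\tau_2$ we have $\gamma=2Z_1+O(\rho)$ and $\nu\le|Z_2|+O(\rho)$. The state is therefore inside the region

$$\gamma-\nu\ge7\rho,\qquad |x|^2\ge1/2,\qquad \operatorname{tr}A\ge1. \tag{24}$$

We show that this region is invariant. From $\dot n=(1-nn^T)Ln$ we get $\dot n^TAn\ge-\rho\nu$. From $A\ge0$ and $\dot n\perp n$ we get $\dot n^TA\dot n\le(\operatorname{tr}A-n^TAn)\nu^2$. Differentiating $\nu$ and $\gamma$ then gives

$$\dot\nu\le-(\gamma-2\rho)\nu+\frac\rho P,\qquad \dot\gamma\ge\frac{2|x|^2-\gamma}P-4\rho\nu. \tag{25}$$

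We check the three conditions in turn.

- Where $\gamma-\nu=7\rho$, we have $\dot\gamma-\dot\nu\ge(1-8\rho)/P+(\rho-1/P)\nu>0$.
- Where $|x|^2=1/2$, the norm increases, because $n^TLn\ge(\operatorname{tr}A+\gamma)/2-\rho>M(1/2)$.
- The trace satisfies $(\operatorname{tr}A)'\ge1-\operatorname{tr}A$.

So (24) holds for all later times, and $\dot\nu\le-5\rho\nu+\rho/P$. After a further time $O(\rho^{-1}\log P)$, we have $\nu<1/P$ forever. The total delay after $\tau_1$ is a vanishing fraction of $T_*$. Hence $T_{\rm lt}\le(1+\epsilon)T_*$.

Finally, suppose that $A$ is frozen at any time after $\tau_2$. Then (25) holds without the terms in $1/P$. The difference $\gamma-\nu$ cannot decrease, so $\nu$ decays exponentially and $n$ converges. The radial equation then makes $|x|^2$ converge to $M^{-1}(n^TLn)$, evaluated at the limiting direction. The trajectory tends to a fixed point. ∎
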